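# Potentials for Pseudomonotone Vector Equilibrium Problems and the Shape of Their Solution Sets, With Applications to Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak vector equilibrium problems on a compact convex set, under pseudomonotonicity and the semicontinuity and generalized convexity conditions that make the primal and dual problems equivalent. In finite dimensions we prove that every such problem has a smooth potential and a smooth rule of strict improvement whose iterates approach the solution set from every starting point. The solution set is the intersection of a decreasing sequence of smoothly embedded balls, and it is contractible when the data are semialgebraic. In locally convex spaces, under an additional local uniformity condition, it has trivial shape. No scalarization is assumed to be pseudomonotone. As an application, we obtain smooth penalties without infeasible stationary points for a class of finite-dimensional vector semi-infinite programs.

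**Key words:** Generalized vector equilibrium problem, Pseudomonotone, Potential, Cellular set, Trivial shape, Semi-infinite programming

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $f:X\times X\to\mathbb R$. The equilibrium problem [2] asks for $\bar x\in X$ with $f(\bar x,y)\ge0$ for all $y\in X$. Its dual asks for $f(y,\bar x)\le0$ for all $y\in X$.

For the vector version, let $Z$ be a topological vector space and let $F:X\times X\multimap Z$ have nonempty values. For each $x\in X$, let $C(x)\ne Z$ be a closed convex cone with nonempty interior. The primal problem is to find $\bar x\in X$ such that
$$F(\bar x,y)\not\subseteq-\operatorname{int}C(\bar x)\quad\text{for all }y\in X,\tag{1}$$
and the dual problem is to find $\bar x\in X$ such that
$$F(y,\bar x)\not\subseteq\operatorname{int}C(y)\quad\text{for all }y\in X.\tag{2}$$
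We call $y$ an *improvement* on $x$ if $F(x,y)\subseteq-\operatorname{int}C(x)$. We call $F$ *pseudomonotone* if
$$F(y,x)\subseteq\operatorname{int}C(y)\quad\text{implies}\quad F(x,y)\subseteq-\operatorname{int}C(x).\tag{3}$$

Three special cases are of particular interest.

(i) If $F(x,y)=T(x)(y-x)$, then (1) and (2) are the Stampacchia and Minty vector variational inequalities.

(ii) If $C$ is constant and $F(x,y)=u(y)-u(x)$, then (1) describes the weakly efficient points of $u$.

(iii) If $C=\mathbb R^q_+$ and $F(y,x)=-F(x,y)$, then (1) describes the weak Pareto optima of $q$ agents whose preferences need not be transitive [19].

Bianchi, Hadjisavvas and Schaible [1], Oettli [17], Konnov and Yao [13] and Lin [15] gave conditions under which primal and dual vector problems have the same nonempty solution set $S$. In the scalar case this equivalence also determines the structure of $S$, because the dual solution set is convex. In the vector case $S$ is usually not convex. Lin [15] also takes $S$, for skew-symmetric $F$, as the feasible set of a vector semi-infinite program. This raises two questions. What replaces convexity? And can $S$ be approached by successive improvements?

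The published results on the first question that we know of use either scalarization or an objective function. Connectedness of $S$ has been proved when the problem is monotone or all of its linear scalarizations are pseudomonotone; see Lee et al. [14], Cheng [5], Gong [11], Zhong, Wang and Fan [22] and Hieu [12]. These hypotheses are stronger than (3), since a sum of pseudomonotone maps need not be pseudomonotone. For vector optimization, connectedness and contractibility theorems go back to Peleg [18], Warburton [20] and Luc [16].

The difficulty in the second question is that improvements can cycle. On the unit disc, take $F(x,y)=x_1y_2-x_2y_1$ and $C=\mathbb R_+$. Then $(x_2,-x_1)$ improves on $x\ne0$, and four such steps return to $x$. Hence no function decreases along all improvements. Potentials of that kind need a hypothesis that excludes cycles, as for cyclically quasimonotone operators [7] or for time functions of cone fields [8].

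We show that a potential exists for a suitable *choice* of improvements. Our hypotheses are conditions (A1)–(A4) of Section 2. For a fixed cone they hold, for example, when $F$ is single-valued, pseudomonotone, zero on the diagonal, continuous along segments in $x$, and $C$-convex and continuous in $y$.

* If $X$ is finite-dimensional, there are a smooth function $\varphi\ge0$ with zero set $S$ and a smooth map $r:X\to X$ such that, for $x\notin S$, the point $r(x)$ improves on $x$ and lowers $\varphi$. The iterates of $r$ approach $S$ uniformly, and $S$ is a decreasing intersection of smoothly embedded balls (Theorem 4.2).
* In any dimension, $S$ has trivial shape if the uniformity condition (A5) also holds (Theorem 4.5).

The first statement is a smooth analogue of weak acyclicity in game theory [21]. The topological conclusions go beyond connectedness and the vanishing of cohomology: they also exclude acyclic polyhedra with nontrivial fundamental group. For continuous variational inequalities in $\mathbb R^n$, pseudomonotonicity is necessary for these conclusions to hold on all compact convex subsets (Corollary 4.4). Trivial shape cannot be strengthened to contractibility, even for smooth data (Example 4.7). All results concern weak solutions, and we make no claim about the cost of computing $\varphi$ or $r$.

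Section 3 contains the main step, a regularization that makes pseudomonotonicity strict while keeping the sets of improving directions convex. Section 4 applies it to equilibrium problems, and Section 5 to semi-infinite programming.

## 2. Preliminaries

For $w\ne y$, we write $(w,y)$ for the segment from $w$ to $y$ without its endpoints. A subset of $X$ is *radially open* if its intersection with every segment in $X$ is open in that segment. For $Q:X\multimap X$, put $Q^-(y)=\{x:y\in Q(x)\}$. Smooth means $C^\infty$.

Problems (1) and (2) are described by the maps
$$P(x)=\{y:F(x,y)\subseteq-\operatorname{int}C(x)\},\qquad Q(x)=\{y:F(y,x)\subseteq\operatorname{int}C(y)\}.\tag{4}$$

**DEFINITION 2.1.** A pair $P,Q:X\multimap X$ is *admissible* if, for all $w,x,y\in X$:

* (A1) $P(x)$ is convex and $x\notin P(x)$;
* (A2) $Q(x)\subseteq P(x)$, and $Q(x)=\emptyset$ implies $P(x)=\emptyset$;
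* (A3) $Q^-(y)$ is open in $X$ and $Q(x)$ is radially open;
* (A4) if $w\in P(x)$ and $x\in(w,y)$, then $x\in Q(y)$.

Its *solution set* is $S=\{x:P(x)=\emptyset\}=\{x:Q(x)=\emptyset\}$. In infinite dimensions we also use the following condition:

* (A5) if $y\in Q(x)$, there are $\theta\in(0,1)$ and a neighborhood $N$ of $x$ in $X$ such that $(1-\theta)y+\theta X\subseteq Q(x')$ for all $x'\in N$.

The set $S$ is compact by (A3), and it is nonempty. Otherwise $x\mapsto\operatorname{co}Q(x)$ would have nonempty convex values and open lower sections. The Fan–Browder theorem [4] would then give $x\in\operatorname{co}Q(x)\subseteq P(x)$, contrary to (A1).

One may also take $Q(x)=\{y:G(y,x)\subseteq\operatorname{int}D(x)\}$ for a second bifunction $G$ and cones $D(x)$, as in [15]. Then (A2) follows from weak type I maximal $G_{D,C}$-pseudomonotonicity, while the other conditions have to be checked separately.

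Recall that $u:X\to Z$ is *$C$-l.s.c.* if the sets $u^{-1}(z+\operatorname{int}C)$ are open. It is *$C$-convex* if $\lambda u(w)+(1-\lambda)u(y)\in u(\lambda w+(1-\lambda)y)+C$ for $\lambda\in[0,1]$. A real function $u$ is *explicitly quasiconvex* if it is quasiconvex and $u(w)<u(y)$ implies $u<u(y)$ on $(w,y)$.

**PROPOSITION 2.2.** *Suppose that $F$ is pseudomonotone and that $\{(x,z):z\in\operatorname{int}C(x)\}$ is open in $X\times Z$. The pair (4) is admissible in each of the following cases.*

(a) *$F$ is single-valued, $F(x,x)=0$, $F(\cdot,y)$ is continuous on segments, and $F(x,\cdot)$ is $C(x)$-convex and $C(x)$-l.s.c.*

(b) *$F$ is single-valued, $C(x)\equiv\mathbb R^q_+$, $F(x,x)=0$, $F(\cdot,y)$ is continuous on segments, and each component $F_i(x,\cdot)$ is l.s.c. and explicitly quasiconvex.*

(c) *$X\subset\mathbb R^n$, $Z=\mathbb R^q$ and $F(x,y)=T(x)(y-x)$, where $T$ is an u.s.c. multivalued map whose values are nonempty compact sets of $q\times n$ matrices.*

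*Proof.* Condition (A1) is immediate. The continuity assumptions give (A3), and they also show that $P^-(y)$ is radially open.

For (A4), let $w\in P(x)$ and $x=\lambda w+(1-\lambda)y$ with $0<\lambda<1$. In case (a),
$$(1-\lambda)F(x,y)\in C(x)-\lambda F(x,w)\subseteq\operatorname{int}C(x).$$
In case (b), quasiconvexity gives $F_i(x,y)\ge0>F_i(x,w)$, and explicit quasiconvexity then gives $F_i(x,y)>0$. In case (c), $y-x$ is a negative multiple of $w-x$. In each case $x\in Q(y)$.

The inclusion $Q\subseteq P$ is (3). If $w\in P(x)$, then $w\in P(x')$ for some $x'\in(w,x)$, and (A4) gives $x'\in Q(x)$. This proves (A2). □

A subset of $\mathbb R^n$ is *cellular* if it is the intersection of a sequence of topological closed $n$-balls, each contained in the interior of the preceding one. A nonempty compact Hausdorff space has *trivial shape* if every continuous map from it to a compact polyhedron is null-homotopic. Such a space is connected and has the Čech cohomology of a point.

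We say that $S$ *contracts in* $U$ if the inclusion $S\to U$ is null-homotopic. We use three standard facts about a nonempty compact set $S\subseteq X$.

* If $S$ contracts in each of its neighborhoods in $X$, then it has trivial shape, because a map into a compact polyhedron extends to a neighborhood.
* If such an $S$ is also a neighborhood retract of $X$, then it is contractible.
* If $X\subset\mathbb R^n$ and $S$ is cellular, then $S$ contracts in each of its neighborhoods in $X$. Contract it in a sufficiently late ball of the sequence and apply the metric projection onto $X$.

For a locally Lipschitz function $g$, the Clarke derivative is
$$g^\circ(x;d)=\limsup_{x'\to x,\ s\downarrow0}\frac{g(x'+sd)-g(x')}{s}.$$
It is sublinear in $d$ and u.s.c. in $(x,d)$ [6]. We write $D^+$ for the upper right Dini derivative, and $\sigma_+=\max(\sigma,0)$.

## 3. Existence of potentials for pseudomonotone cone fields

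A *pseudomonotone cone field* is a map $K:\mathbb R^n\multimap\mathbb R^n$, possibly with empty values, such that:

* (K1) the graph of $K$ is open;
* (K2) $K(x)$ is convex, is stable under multiplication by positive numbers, and does not contain $0$;
* (K3) $d\in K(x)$ implies $d\in K(x+sd)$ for all $s\ge0$.

In Section 4, $-K(x)$ will consist of directions of improvement. Put $\Sigma=\{x:K(x)=\emptyset\}$. This set is closed.

**THEOREM 3.1.** *Let $K$ be a pseudomonotone cone field on $\mathbb R^n$, and let $B$ be a closed ball centered at $0$. Suppose that $\emptyset\ne\Sigma\subset\operatorname{int}B$, and that $\langle x,d\rangle>0$ whenever $x\in\partial B$ and $d\in K(x)$. Then there are smooth maps $\varphi:B\to[0,\infty)$ and $v:B\to\mathbb R^n$ such that:*

(i) *$\varphi$ and $v$ vanish exactly on $\Sigma$;*

(ii) *$v(x)\in K(x)$ and $\langle\nabla\varphi(x),v(x)\rangle>0$ for $x\in B\setminus\Sigma$;*

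(iii) *for every $b>0$, the set $\{\varphi\le b\}$ is a smoothly embedded closed $n$-ball.*

*In particular, $\Sigma$ is cellular.*

The proof takes three lemmas. After rescaling, we may assume that $B$ has radius $1/10$. Put $O=\{x:|x|<1/8\}$ and
$$\mathcal N=\{(y,\nu):|\nu|=1,\ \langle\nu,d\rangle>0\text{ for all }d\in K(y)\}.$$
If $y\in\Sigma$, then $(y,\nu)\in\mathcal N$ for every unit vector $\nu$.

**LEMMA 3.2.** *The set $\mathcal N$ is closed, and it has the following properties.*

(i) *If $d\notin K(y)$, there is $\nu$ with $(y,\nu)\in\mathcal N$ and $\langle\nu,d\rangle\le0$.*

(ii) *If $(y,\nu)\in\mathcal N$, $\langle\nu,w\rangle\le0$ and $s\ge0$, there is $\nu_s$ with $(y-sw,\nu_s)\in\mathcal N$ and $\langle\nu_s,w\rangle\le0$.*

*Proof.* By (K1), a limit $(y,\nu)$ of points of $\mathcal N$ satisfies $\langle\nu,\cdot\rangle\ge0$ on $K(y)$. The inequality is strict because $K(y)$ is open. Assertion (i) is the separation theorem for an open convex cone. In (ii) we have $w\notin K(y)$. Hence $w\notin K(y-sw)$ by (K3), and (i) applies. □

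Taking $d=0$ in (i) shows that every fiber of $\mathcal N$ is nonempty. Choose a Borel map $\nu_0$ with $(y,\nu_0(y))\in\mathcal N$, for instance the lexicographic minimum of the fiber. Fix a smooth probability density $\rho$ supported in $\{|w|\le1/24\}$, and put
$$\ell(x,t)=\int\nu_0(x+tw)\rho(w)\,dw.$$
For $t>0$, the map $\ell$ is smooth, $|\ell|\le1$, and its first derivatives are bounded by $c/t$. Throughout this section, $c$ denotes constants depending only on $n$.

Let $\varepsilon>0$ be small, depending only on $n$. For $x\in O$, $d\in\mathbb R^n$ and $0<t\le1$, define
$$R=1+|x|^2,\qquad \mu=|d|-4\langle x,d\rangle,\qquad \alpha=t\,(R\mu-2\langle x,d\rangle),$$
$$m=\langle\ell(x,t),d\rangle-\frac{t|d|}{16},\qquad \beta=\varepsilon t^4,\qquad \eta=\frac{\beta t}{32}.$$
For $p=(y,\nu)\in\mathcal N$ with $|y|\le3$, define
$$z=y-x,\qquad \sigma=|z|-tR,\qquad \Phi=\beta+\frac{\sigma_+}{\beta},$$
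and
$$h_p(x,d,t)=\langle\nu,d+\mu z\rangle-\alpha+\Phi m,\qquad h=\min_p h_p.\tag{5}$$
The minimum is taken over a nonempty compact set, and $h$ is locally Lipschitz. When $|d|=1$,
$$\tfrac12\le\mu\le\tfrac32,\qquad \tfrac t4\le\alpha\le2t,\qquad |z|\le4,\qquad |m|\le2,\qquad |\nabla_{x,t}\,m|\le c/t.\tag{6}$$

The formula has a geometric meaning. If we omit $\Phi m$ and use only pairs with $\sigma\le0$, then $h>0$ says that $K(x+z)$ contains the ball with center $d+\mu z$ and radius $\alpha$ whenever $|z|\le tR$. Testing a direction on a whole ball of base points recalls Goldstein's subdifferential [10], and $2t\langle x,d\rangle$ is a Tikhonov term. The strict convexity of $R$ will make (K3) strict. The term $\Phi m$ removes the restriction $\sigma\le0$ without destroying concavity in $d$.

**LEMMA 3.3.** *If $\varepsilon$ is small enough, the following hold for all $x\in O$ and $0<t\le1$.*

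(i) *The function $d\mapsto h(x,d,t)+\beta t|d|/16$ is concave and positively homogeneous.*

(ii) *If $|d|=1$ and $h(x,d,t)\ge-\eta$, then $d\in K(x)$, $m\ge t/16$ and $\operatorname{dist}(x,\Sigma)>t/24$.*

(iii) *If $|d|=1$, $t<1$ and $|h(x,d,t)|\le\eta$, then at $s=0$,*
$$D^+_s\,h(x-sd,d,t)\le-t,\qquad D^+_s\,h(x,d,t+s)\le-\tfrac18.$$

*Proof.* (i) Each $h_p$ is a linear function of $d$ plus a multiple of $|d|$. Since $\beta\le t/16$, the coefficient of $|d|$ is
$$\langle\nu,z\rangle-tR-\frac{\Phi t}{16}\le\sigma-\frac{t\sigma_+}{16\beta}-\frac{\beta t}{16}\le-\frac{\beta t}{16}.$$

(ii) Let $(y,\nu)\in\mathcal N$ with $|z|\le t/24$. Then $\Phi=\beta$, and (5) and (6) give
$$\langle\nu,d\rangle\ge-\eta-\frac t{16}+\frac t4-2\beta\ge\frac t8.$$
Averaging gives $m\ge t/16$. Taking $y=x$ and using Lemma 3.2(i) gives $d\in K(x)$. No such $y$ lies in $\Sigma$, since otherwise we could take $\nu=-d$.

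(iii) Let $p=(y,\nu)$ attain the minimum in (5), and put $a=\langle\nu,d+\mu z\rangle$. By (6), $\Phi m=h-a+\alpha\le10$. Together with (ii), this gives
$$\Phi\le160/t,\qquad \sigma_+\le160\,\varepsilon t^3,\qquad |z|\le2t.\tag{7}$$
In particular $|y|<3$. Moreover $|h|\le\eta\le\Phi m/2$, so
$$\alpha-a=\Phi m-h\ge\Phi m/2>0.\tag{8}$$

A subscript $s$ will denote evaluation at $x-sd$, and a prime the right derivative at $s=0$. Then
$$\mu'=4,\qquad R'=-2\langle x,d\rangle,\qquad \alpha=t(R\mu+R'),\qquad \alpha'=t(4R+R'\mu+2).$$
These formulas give the identity on which the construction rests:
$$(4-\mu^2)\,tR+\mu\alpha-\alpha'=-2t.\tag{9}$$

*Case 1: $a\ge0$.* Put $w=d+\mu z-a\nu$, so that $\langle\nu,w\rangle=0$. At the point $x-sd$, use the pair $(y-sw,\nu_s)$ from Lemma 3.2(ii). For this pair, $z_s=z-s(\mu z-a\nu)$. Since $\langle\nu_s,w\rangle\le0$,
$$h(x-sd,d,t)\le|d+\mu_sz_s-w|-\alpha_s+\Phi_sm_s\tag{10}$$
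for small $s\ge0$, with equality at $s=0$. Now
$$d+\mu_sz_s-w=(1+s\mu)a\nu+s(4-\mu^2)z+O(s^2).$$
We have $0<4-\mu^2<4$, $a\le\alpha$ and $|z|\le tR+\sigma_+$. By (9), the first two terms on the right of (10) therefore have upper derivative at most
$$\mu a+(4-\mu^2)|z|-\alpha'\le-2t+4\sigma_+.$$

It remains to estimate $(\Phi m)'$. If $\sigma\ge0$, then $|z|\ge tR$, and (8) gives
$$\sigma'\le-\mu|z|+a-tR'\le a-\alpha\le-\Phi m/2<0.$$
Thus, if $\sigma\le0$, then $\Phi_s=\beta$ for small $s$, and $(\Phi m)'\le c\varepsilon t^3$. If $\sigma>0$, then
$$(\Phi m)'=\frac{m\sigma'}{\beta}+\Phi m'\le\Phi\Big(-\frac1{512\,\varepsilon t^2}+\frac ct\Big)\le0.$$
By (7), the upper derivative of the right side of (10) is at most $-2t+c\varepsilon t^3\le-t$.

*Case 2: $a<0$.* Here $\Phi m>t/4-\eta>2\beta$, so $\sigma>0$. Put $w=d+\mu z$ and $\tau=t^2/128$. Then $|w|\le4$ and $\langle\nu,w\rangle<0$.

We claim that $|z-\tau w|>tR$. Suppose not. Since $d+\mu(z-\tau w)=(1-\tau\mu)w$, the pair $(y-\tau w,\nu_\tau)$ from Lemma 3.2(ii) would give
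$$h(x,d,t)\le-\alpha+2\beta<-\eta,$$
a contradiction.

Squaring $|z-\tau w|>|z|-\sigma$, and using (7) and $|z|\ge t$, we obtain
$$\frac{\langle z,w\rangle}{|z|}\le\frac\sigma\tau+\frac{8\tau}{|z|}\le c\varepsilon t+\frac t{16}\le\frac t8.$$
At $x-sd$ we now keep the pair $p$, so that $z_s=z+sd$. Then
$$\sigma'=\frac{\langle z,w\rangle}{|z|}-\mu|z|-tR'\le\frac t8-\alpha\le-\frac t8.$$
Consequently
$$h_p'\le c+\Phi m'+\frac{m\sigma'}\beta\le\frac1{t^2}\Big(c-\frac1{128\,\varepsilon}\Big)\le-t.$$
Since $h\le h_p$, with equality at $s=0$, the first inequality of (iii) follows in this case too.

For the second inequality, keep $p$ fixed and increase $t$. The term $-\alpha$ has derivative at most $-1/4$. If $\sigma\le0$, then $\sigma$ stays nonpositive, and the right derivative of $\Phi m=\beta m$ is at most $c\varepsilon$. If $\sigma>0$, then $\partial_t\Phi\le4\varepsilon-1/\beta$, and so
$$\partial_t(\Phi m)\le8\varepsilon-\frac1{16\,\varepsilon t^3}+\frac c{t^2}\le0.$$
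In both cases the right derivative of $h_p$ is at most $-1/8$. □

**LEMMA 3.4.** *There is a continuous function $g:O\to[0,1)$ with zero set $\Sigma$, locally Lipschitz on $O\setminus\Sigma$, such that every $x\in O\setminus\Sigma$ admits $d\in K(x)$ with $g^\circ(x;-d)<0$.*

*Proof.* The function $H(x,t)=\max_{|d|=1}h(x,d,t)$ is locally Lipschitz. We shall define $g(x)$ as the zero of $H(x,\cdot)$.

First, $H(x,1)<0$. Indeed, take $y\in\Sigma$, so that $|z|<1/4$. Given a unit vector $d$, choose a unit vector $\nu$ with $\langle\nu,d+\mu z\rangle\le0$. Then $h(x,d,1)\le-\alpha+2\beta<0$.

Next, if $x\notin\Sigma$, then $H(x,t)>0$ for small $t$. Choose a unit vector $d$ and $\delta>0$ such that $K(y)$ contains the closed ball of radius $\delta$ about $d$ whenever $|y-x|\le\delta$. Every pair in $\mathcal N$ with $|z|\le\delta$ satisfies $\langle\nu,d\rangle\ge\delta$. Hence $m\ge\delta/2$ for small $t$. For small $t$, pairs with $|z|\le\delta/3$ give $h_p\ge\delta/2-2t>0$. All other pairs have $\sigma\ge\delta/4$ and give $h_p\ge-9+\delta^2/(8\beta)>0$.

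Now suppose that $H(x_0,t_0)=0$. The maximizing unit vector $d_0$ is unique. If $d_1\ne d_0$ were another, Lemma 3.3(i) would give
$$h(x_0,d_0+d_1,t_0)\ge\frac{\beta t_0}{16}\,(2-|d_0+d_1|)>0,$$
whereas $h(x_0,\cdot,t_0)\le0$ by homogeneity. By compactness, all maximizers at $(x,t)$ tend to $d_0$ as $(x,t)\to(x_0,t_0)$.

We have $|h|<\eta$ near $(x_0,d_0,t_0)$, so the inequalities of Lemma 3.3(iii) can be integrated there. For $(x,t)$ near $(x_0,t_0)$ and small $s>0$, they give
$$H(x,t+s)\le H(x,t)-\frac s8,\qquad H(x-sd_0,t)\le H(x,t)-\frac{t_0s}2.\tag{11}$$
For the first, apply the lemma to a maximizer at $(x,t+s)$. For the second, let $d$ be a maximizer at $(x-sd_0,t)$, and let $L$ be a local Lipschitz constant for $h$ and $H$. Then
$$h(x-sd_0,d,t)\le h(x-sd,d,t)+Ls|d-d_0|\le H(x,t)-s\,(t-L|d-d_0|),$$
and $t-L|d-d_0|\ge t_0/2$ in a small enough neighborhood.

By the first inequality in (11), $H(x,\cdot)$ passes from positive to negative values at each of its zeros. For $x\notin\Sigma$ it therefore has exactly one zero $g(x)$, which depends continuously on $x$. The same inequality shows that $g$ is Lipschitz near $x_0$, with constant $8L$. Lemma 3.3(ii) gives $g(x)\le24\operatorname{dist}(x,\Sigma)$, so $g$ extends continuously by zero to $\Sigma$.

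Finally, take $t=g(x)$ in the second inequality of (11). It follows that $g(x-sd_0)\le g(x)-t_0s/(2L)$ for $x$ near $x_0$ and small $s>0$. Thus $g^\circ(x_0;-d_0)<0$, and $d_0\in K(x_0)$ by Lemma 3.3(ii). □

*Proof of Theorem 3.1.* The conditions $d\in K(x)$ and $g^\circ(x;-d)<0$ are open in $x$, and they are preserved by positive combinations of vectors $d$. Choose a locally finite smooth partition of unity $(\chi_j)$ on $O\setminus\Sigma$, with compact supports, and vectors $d_j$ satisfying both conditions on the support of $\chi_j$. Put
$$v=\sum_j\lambda_j\chi_jd_j,$$
with $\lambda_j>0$ so small that the series and all its derivatives converge uniformly. Then $v$ is smooth on $O$, vanishes on $\Sigma$, and satisfies both conditions elsewhere.

The field $-v$ points strictly into $B$ along $\partial B$. Its flow $\Psi_s$ is therefore defined on $B$ for all $s\ge0$. The sets $B_s=\Psi_s(B)$ are smoothly embedded balls containing $\Sigma$, and $B_{s'}\subset\operatorname{int}B_s$ for $s'>s$.

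The function $g$ does not increase along trajectories. On each compact set $B\cap\{g\ge b\}$ with $b>0$, the u.s.c. function $g^\circ(x;-v(x))$ has a negative upper bound. Hence $\max_{B_s}g\to0$, and $\bigcap_sB_s=\Sigma$.

It follows that $(p,s)\mapsto\Psi_s(p)$ is a bijection from $\partial B\times[0,\infty)$ onto $B\setminus\Sigma$. By transversality it is a diffeomorphism. Let $\vartheta$ be the second component of its inverse. Then $\langle\nabla\vartheta,v\rangle=-1$, and $\vartheta(x)\to\infty$ as $x$ approaches $\Sigma$.

Let $\omega(s)=e^{-1/s}$ for $s>0$, and $\omega(s)=0$ otherwise. Each function $\omega(k-\vartheta)$, $k\ge1$, vanishes near $\Sigma$ and so extends smoothly to $B$. For sufficiently small $b_k>0$, the sum $\varphi=\sum_kb_k\,\omega(k-\vartheta)$ is smooth on $B$. Off $\Sigma$ it is a positive function of $\vartheta$ with negative derivative, so its sublevel sets at positive levels are the balls $B_s$. This proves (i)–(iii). □

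## 4. Structure theorems for generalized vector equilibrium problems

We first pass from improvement sets to cone fields. The constraint set is absorbed into the field.

**LEMMA 4.1.** *Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior. Let $P:X\multimap X$ satisfy (A1) and*
$$w\in P(x),\quad y\in X,\quad x\in(w,y)\quad\Longrightarrow\quad x\in P(y).\tag{12}$$
*Put $P(x)=X$ for $x\notin X$, and let $K_0(x)=\{\lambda(x-y):\lambda>0,\ y\in P(x)\}$. Let $K$ be the map whose graph is the interior of the graph of $K_0$. Then:*

(i) *$K$ is a pseudomonotone cone field, and $\{x:P(x)=\emptyset\}\subseteq\Sigma\subseteq X$;*

(ii) *$\langle x,d\rangle>0$ whenever $d\in K(x)$ and $|x|>\max_{y\in X}|y|$;*

(iii) *a point $x\in X$ lies outside $\Sigma$ if there are $y_1,\dots,y_n$, with the vectors $x-y_i$ linearly independent, that belong to $P(x')$ for all $x'\in X$ near $x$.*

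*Proof.* The map $K_0$ satisfies (K2). To check (K3), let $d=x-w$ with $w\in P(x)$, and let $y=x+sd$ with $s>0$. If $y\notin X$, then $d\in K_0(y)$ because $w\in X$. If $y\in X$, then $x\in X$ by convexity, and (12) gives $d\in K_0(y)$.

These properties pass to the interior of the graph. Indeed, $(x,d)\mapsto(x+sd,d)$ and $(x,d)\mapsto(x,\lambda d)$ are homeomorphisms. Also, if the graph of $K_0$ contains open sets $N\times V_1$ and $N\times V_2$, then it contains $N\times(V_1+V_2)$.

Since $X$ is closed and has interior points, $K(x)\ne\emptyset$ for $x\notin X$. This proves (i), and (ii) is immediate. In (iii), $K_0(x')$ contains every positive combination of the vectors $x'-y_i$, for all $x'\in\mathbb R^n$ near $x$. Hence $\sum_i(x-y_i)\in K(x)$. □

**THEOREM 4.2.** *Let $X$ be a finite-dimensional compact convex set, and let $(P,Q)$ be an admissible pair with solution set $S$. There are maps $\varphi:X\to[0,\infty)$ and $r:X\to X$, which extend smoothly to a neighborhood of $X$ in its affine hull, such that:*

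(i) *$S$ is both the zero set of $\varphi$ and the fixed point set of $r$;*

(ii) *for every $x\in X\setminus S$,*
$$r(x)\in Q(x)\subseteq P(x),\qquad\langle\nabla\varphi(x),r(x)-x\rangle<0,\qquad\varphi(r(x))<\varphi(x);$$

(iii) *$\sup_{x\in X}\operatorname{dist}(r^k(x),S)\to0$ as $k\to\infty$.*

*Moreover, $S$ is cellular in the affine hull of $X$, and the balls can be taken smoothly embedded.*

*Proof.* The case of a single point is trivial, so assume that $X$ has nonempty interior in $\mathbb R^n$, $n\ge1$. Conditions (A2) and (A4) imply (12). Let $K$ be the field of Lemma 4.1.

Let $x\in X\setminus S$. The set $Q(x)$ is nonempty and radially open, so its affine hull is $\mathbb R^n$. It thus contains points $y_1,\dots,y_n$ with the vectors $x-y_i$ linearly independent. The sets $Q^-(y_i)$ are open, so Lemma 4.1(iii) gives $x\notin\Sigma$. Therefore $\Sigma=S$.

Apply Theorem 3.1 to a ball $B$ centered at $0$ with $X\subset\operatorname{int}B$. This gives $\varphi$, $v$ and the cellularity of $S$.

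Fix $x_0\in X\setminus S$. The vector $v(x_0)$ is interior to the cone generated by $x_0-X$. Hence $x_0-\lambda_0v(x_0)\in\operatorname{int}X$ for some $\lambda_0>0$. By continuity, (K1) and Theorem 3.1(ii), there is $\lambda_1>0$ such that, for all $x\in X$ near $x_0$ and all $0<\lambda\le\lambda_1$, the point $u=x-\lambda v(x)$ satisfies
$$u\in X,\qquad v(x)\in K(u),\qquad\varphi(u)<\varphi(x).$$
Then $v(x)$ is a positive multiple of $u-w$ for some $w\in P(u)$. So $u\in(w,x)$, and (A4) gives $u\in Q(x)$.

A partition of unity with small coefficients, as in the proof of Theorem 3.1, gives a smooth function $\lambda\ge0$ on $\operatorname{int}B$ that vanishes exactly on $S$ and obeys these local bounds on $X\setminus S$. The map $r(x)=x-\lambda(x)v(x)$ satisfies (i) and (ii).

Finally, $\varphi\circ r\le\varphi$ on $X$, and $\varphi-\varphi\circ r$ has a positive lower bound on $X\cap\{\varphi\ge b\}$ for each $b>0$. Hence $\varphi\circ r^k\to0$ uniformly, which proves (iii). □

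**COROLLARY 4.3.** *Under the assumptions of Theorem 4.2, $S$ has trivial shape. If $X$ and the graph of $P$ are semialgebraic, then $S$ is contractible.*

*Proof.* The first assertion follows from cellularity. In the semialgebraic case, $S$ is a compact semialgebraic set. It is triangulable [3] and hence a neighborhood retract. □

For variational inequalities, the hypothesis of pseudomonotonicity is exactly the right one.

**COROLLARY 4.4.** *Let $X\subset\mathbb R^n$, let $C\subset\mathbb R^q$ be a fixed cone as in Section 1, and let $F(x,y)=T(x)(y-x)$ with $T$ single-valued and continuous. The following are equivalent:*

(i) *$F$ is pseudomonotone;*

(ii) *the conclusions of Theorem 4.2 hold for problem (1) restricted to each nonempty compact convex subset of $X$;*

(iii) *problem (1) restricted to each closed segment in $X$ has a connected solution set.*

*Proof.* Proposition 2.2 and Theorem 4.2 show that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, there are $x,y$ with $T(y)(x-y)\in\operatorname{int}C$ and $T(x)(x-y)\notin\operatorname{int}C$. Both endpoints solve the problem on $[y,x]$. The points of $(y,x)$ near $y$ do not, because $y$ improves on them. So (iii) fails. □

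We now remove the restriction on the dimension. The idea is to pull the problem back to a single simplex by many affine maps at once.

**THEOREM 4.5.** *Let $X$ be a compact convex subset of a Hausdorff locally convex space, and let $(P,Q)$ be an admissible pair satisfying (A5). Then $S$ contracts in each of its neighborhoods in $X$. In particular, $S$ has trivial shape.*

*Proof.* Let $U\ne X$ be an open neighborhood of $S$ in $X$. By (A5) and compactness, there are open sets $N_1,\dots,N_k$ covering $X\setminus U$, points $y_i\in X$ and $\theta\in(0,1)$ such that
$$(1-\theta)y_i+\theta X\subseteq Q(x)\quad\text{for }x\in N_i.\tag{13}$$
Choose an open convex symmetric neighborhood $W$ of $0$ such that $(S+W)\cap X\subseteq U$, and such that for each $x\in X\setminus U$ the set $(x+2W)\cap X$ lies in some $N_i$. Cover $X$ by finitely many sets $x_j+W$ with $x_j\in X$, and let $(\chi_j)$ be a continuous partition of unity subordinate to this cover.

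Let $\Delta$ be a simplex with one vertex $e_i$ for each $y_i$ and one vertex $e_j'$ for each $x_j$. Let $\Gamma$ be the set of affine maps $\gamma:\Delta\to X$ with
$$\gamma(e_i)=y_i,\qquad\gamma(e'_j)\in x_j+W.$$
Let $\gamma_0\in\Gamma$ be the map with $\gamma_0(e'_j)=x_j$. Then $\gamma(u)\in\gamma_0(u)+W$ for all $\gamma\in\Gamma$ and $u\in\Delta$. Define
$$\tilde P(u)=\{w\in\Delta:\gamma(w)\in P(\gamma(u))\text{ for all }\gamma\in\Gamma\}.$$
This map inherits (A1) and (12) from $P$. Apply Lemma 4.1 to it in the affine hull of $\Delta$, and let $\Sigma\subseteq\Delta$ be the resulting set.

We claim that $\gamma_0(\Sigma)\subseteq U$. Suppose that $\gamma_0(u)\notin U$. Then there is $i$ such that $\gamma(u')\in N_i$ for all $\gamma\in\Gamma$ and all $u'\in\Delta$ near $u$. By (13), $\tilde P(u')$ contains the full-dimensional simplex $(1-\theta)e_i+\theta\Delta$. Lemma 4.1(iii) gives $u\notin\Sigma$, as claimed.

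For $x\in S$, put $\pi(x)=\sum_j\chi_j(x)e'_j$. There is $\gamma\in\Gamma$ with $\gamma(e'_j)=x$ whenever $\chi_j(x)>0$. For this map, $\gamma(\pi(x))=x$, so $\tilde P(\pi(x))=\emptyset$. Thus $\pi$ maps $S$ continuously into $\Sigma$.

In particular, $\Sigma$ is nonempty. By Theorem 3.1 it is cellular, so it contracts in $\gamma_0^{-1}(U)$. Therefore $\gamma_0\circ\pi:S\to U$ is null-homotopic. Since $\gamma_0(\pi(x))\in x+W$, the linear homotopy from this map to the inclusion of $S$ stays in $U$. □

**COROLLARY 4.6.** *The common solution set of (1) and (2) has trivial shape in each of the following cases.*

(i) *The assumptions of Proposition 2.2(a) or (b) hold, and $F$ is jointly continuous.*

(ii) *$X$ is a weakly compact convex subset of a Banach space $E$, with the weak topology; $C\subset\mathbb R^q$ is fixed; and $F(x,y)=T(x)(y-x)$ is pseudomonotone, where $T:X\to L(E,\mathbb R^q)$ is norm-to-norm continuous.*

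*Proof.* Admissibility follows from Proposition 2.2, so only (A5) remains. Since $X$ is bounded, $(1-\theta)y+\theta X$ shrinks to $y$ as $\theta\to0$, and in case (ii) it does so in norm. In case (i), the graph of $Q$ is open, and (A5) follows. In case (ii), $T(y')(x'-y')\to T(y)(x'-y)$ uniformly in $x'\in X$ as $\|y'-y\|\to0$. The limit is weakly continuous in $x'$, and (A5) follows again. □

**EXAMPLE 4.7.** The solution set need not be path-connected, even for smooth data and two criteria. Let $X=[0,1]\times[-1,1]$ and $C=\mathbb R^2_+$. Put $\kappa=\frac14e^{-1/x_1}$ and
$$\psi(x)=\kappa\,\big(x_2-\sin(1/x_1)\big),\qquad T(x)d=\big(\psi(x)d_2+d_1,\ \psi(x)d_2-d_1\big),$$
with $\kappa=\psi=0$ when $x_1=0$. Then $T$ is smooth, and $T(x)d\in\operatorname{int}C$ means $\psi(x)d_2>|d_1|$.

We have $\partial_2\psi=\kappa$, $|\psi|\le2\kappa$ and $|\partial_1\psi|\le3e^{-2}<1/2$. Wherever $\psi d_2>|d_1|$, the derivative of $\psi d_2$ in the direction $d$ is therefore at least $d_2^2(\kappa-|\psi||\partial_1\psi|)\ge0$. This proves (3).

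The zeros of $\psi$ are solutions, and $(x_1,\sin(1/x_1))$ improves on every other point $x$. Hence $S$ is the closed topologist's sine curve. The scalar problem obtained by adding the two criteria has the same nonconvex solution set, so it is not pseudomonotone.

## 5. Applications to semi-infinite programming

Let $X\subset\mathbb R^n$ be compact and convex, let $C\subset\mathbb R^q$ be a fixed cone as above, and let $e\in\operatorname{int}C$. For a $C^1$ map $f:\mathbb R^n\to\mathbb R^q$, consider the program called Type 2 in [15]:
$$\operatorname{wMin}_{x\in A}f(x),\qquad A=\{x\in X:F(x,y)\notin-\operatorname{int}C\text{ for all }y\in X\}.\tag{14}$$
Its constraints are disjunctive, and $A$ is generally not convex. A penalty method for nonconvex constraints may stop at an infeasible stationary point. The potential of Theorem 4.2 prevents this in the limit.

A point $x\in X$ is *stationary* for a $C^1$ map $u$ if $u'(x)(y-x)\notin-\operatorname{int}C$ for all $y\in X$. Every weakly minimal point of $u$ on $X$ is stationary.

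**THEOREM 5.1.** *Let $F$ be pseudomonotone and satisfy Proposition 2.2(a) or (b). There is a smooth function $\varphi\ge0$ on $X$ with zero set $A$ that has the following properties for every $C^1$ objective $f$. Let $\lambda_k\to\infty$ and $f_k=f+\lambda_k\varphi\,e$.*

(i) *If $x_k$ is stationary for $f_k$ on $X$, then $\operatorname{dist}(x_k,A)\to0$.*

(ii) *If $x_k$ is weakly minimal for $f_k$ on $X$, then every cluster point of $(x_k)$ solves (14).*

*Proof.* Take $\varphi$ and $r$ from Theorem 4.2, and fix $b>0$. On the compact set $\{x\in X:\operatorname{dist}(x,A)\ge b\}$, the vector $f'(x)(r(x)-x)$ is bounded, while $\langle\nabla\varphi(x),r(x)-x\rangle$ has a negative upper bound. For large $k$, therefore, $f_k'(x)(r(x)-x)\in-\operatorname{int}C$ throughout this set. This proves (i).

In (ii), a cluster point $\bar x$ belongs to $A$ by (i). Suppose that $f(y)-f(\bar x)\in-\operatorname{int}C$ for some $y\in A$. Since $\varphi(y)=0\le\varphi(x_k)$, we get $f_k(y)-f_k(x_k)\in-\operatorname{int}C$ for infinitely many $k$. This contradicts the choice of $x_k$. □

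**COROLLARY 5.2.** *Let $C=\mathbb R^q_+$. Let $F:X\times X\to\mathbb R^q$ be continuous, with $F(y,x)=-F(x,y)$ and each $F_i(x,\cdot)$ explicitly quasiconvex. Then $A$ is cellular in the affine hull of $X$, and the conclusions of Theorem 5.1 hold. There is a smooth map $r:X\to X$, with fixed point set $A$, whose iterates approach $A$ uniformly and which satisfies*
$$F_i(x,r(x))<0\quad\text{for all }i\text{ and all }x\notin A.$$

*Proof.* Skew-symmetry gives (3) and $F(x,x)=0$. Apply Proposition 2.2(b) and Theorems 4.2 and 5.1. □

If $F_i(x,y)<0$ is read as "agent $i$ prefers $y$ to $x$", Corollary 5.2 gives a single smooth rule of unanimous improvement that approaches the weak Pareto set from every initial state. The preferences need not be transitive, and other sequences of unanimous improvements may cycle.
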